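# A Short Correctness Proof for Edge Generation: Colliders, Witnesses, and Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EdgeGen algorithm of Eberhardt, Kaynar, and Siddiq learns causal graphs that may contain feedback cycles and latent confounders. Their main theorem says that its output minimizes the weighted disagreement with a set of independence tests, and is Markov equivalent to the true graph when the tests are correct. We give a short, self-contained proof of the full theorem. All of the graph theory follows from one choice: among the connecting walks with the fewest colliders, take a shortest one. The integer program can then be evaluated by inspection, and recovery of the equivalence class is a consequence of optimality.

**Keywords:** integer programming • directed mixed graphs • d-separation • causal discovery

## 1. Introduction

Conditional independence tests carry information about causal structure, but in finite samples their outcomes need not agree with any graph. A natural response is to search for a graph that contradicts them as little as possible. Eberhardt et al. (2025), hereafter EKS, express this search as an integer program, CausalIP, and solve it with an algorithm, EdgeGen, that introduces candidate edges gradually. Their Theorem 1 states that EdgeGen returns an optimal graph, and that this graph is Markov equivalent to the true one if every test is correct.

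The published proof rests on nine auxiliary statements: Propositions 1, 2, and 4, Lemmas EC.1, EC.3, and EC.5–EC.7, and Corollary EC.1. The corollary, which says that the paths available to the program detect every d-connection, is stated there without proof.

Our proof uses one lemma and one proposition, and relies on no outside result. There are three sources of savings. First, a single extremal choice both removes repeated nodes from a connecting walk and supplies the side paths that the program requires. This also proves the corollary. Second, once the edge variables are fixed, the optimal values of all other variables can be read off, so feasibility and exactness come from the same calculation. Third, the true graph has zero loss under correct tests, so every minimizer does too. The case of correct tests therefore needs no separate analysis of the program or the algorithm.

Section 2 gives definitions and discusses earlier work. Section 3 treats the integer program, Section 4 states the algorithm and the theorem, and Section 5 offers closing remarks. Complete proofs appear in the companion that follows the references.

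## 2. Graphical Models and Independence Constraints

### 2.1. Models with Cycles and Confounding

Fix a finite node set $V$ with $|V|\ge 2$. Let $E^c$ consist of the edges $i\to j$, $i\leftarrow j$, and $i\leftrightarrow j$ for each pair of distinct nodes. A *graph* is a pair $\mathcal G=(V,E)$ with $E\subseteq E^c$.

A *walk* is a sequence of nodes $v_0,\dots,v_\ell$ together with an edge joining each consecutive pair. It is a *path* if its nodes are distinct, and it is *directed* if it has the form $v_0\to\cdots\to v_\ell$. An interior occurrence of a node is a *collider* if both adjacent edges of the walk have an arrowhead there, and a *noncollider* otherwise.

**Definition 1 (d-Connection).** A *query* is a triple $q=(i,j,C)$ with $i\ne j$ and $C\subseteq V\setminus\{i,j\}$. A walk from $i$ to $j$ in $\mathcal G$ is *unblocked* if no noncollider is in $C$ and each collider outside $C$ has a directed path in $\mathcal G$ to a node of $C$. The query is *d-connected* in $\mathcal G$ if such a walk exists, and *d-separated* otherwise.

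EKS use paths in their main text and allow repeated nodes in their companion. Lemma 1 below shows that the two conventions agree. Two graphs are *Markov equivalent*, written $\mathcal G_1\sim\mathcal G_2$, if the same queries are d-separated in both.

### 2.2. The Discovery Problem

The tests divide the queries into a set $Q^I$ declared independent and a set $Q^D$ declared dependent. A graph *violates* $q$ if $q\in Q^I$ is d-connected in it, or if $q\in Q^D$ is d-separated in it. Given weights $\omega_q>0$, the loss of a graph is

$$L(\mathcal G)=\sum_q \omega_q\,\mathbf 1(\mathcal G\text{ violates }q).\tag{1}$$

The second half of the theorem uses the following hypothesis. It is Assumption 2 of EKS, combined with their standing Markov and faithfulness conditions, which identify conditional independence with d-separation.

**Assumption 1 (Correct Tests).** *The queries in $Q^I$ are exactly those that are d-separated in the data-generating graph $\mathcal G_T$.*

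### 2.3. Related Methods and Arguments

Exact minimization of (1) over graphs with cycles and confounders was studied by Hyttinen et al. (2014), using answer set programming. More recently, Kook and Mogensen (2026a, b) have given exact integer programs based on shortest-path lengths and on cuts. Their theorems concern different formulations and do not cover EdgeGen. The only earlier proof of Theorem 1 that we know of is the one in EKS.

The techniques we use have precedents. Geiger and Pearl (1988, proof of Theorem 3) choose a connecting path with the fewest colliders, and shortest directed paths from those colliders to the conditioning set, in directed acyclic graphs. Zhang et al. (2026, Appendix C) give a related construction. Those arguments make the directed paths disjoint from each other and from the rest of the connecting path. We only need them to miss its two endpoints, which takes less work and allows cycles. Cutting a loop out of a connecting walk is standard; see Forré and Mooij (2017) and Lemma EC.1 of EKS. Kook and Mogensen (2026b, Theorem 4) prove exactness of their own program by fixing the edge variables, as we do. From EKS we retain the feasible solution for the edge selection problem, the idea of the termination argument, and the distinction between the two ways in which EdgeGen stops.

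## 3. The Path-Based Model

### 3.1. Witnesses

Whether a path is unblocked can depend on edges that are not on it. EKS therefore attach the relevant edges to the path.

**Definition 2 (Witness).** An *appendage* of a path from $i$ to $j$ is a directed path that starts at one of its colliders and contains neither $i$ nor $j$.¹ An *extended path* is a path together with a possibly empty set of appendages. It is a *witness* for $q=(i,j,C)$ if its underlying path runs from $i$ to $j$, has no noncollider in $C$, and has at each collider outside $C$ an attached appendage that meets $C$.

Witnesses are the extended paths to which EKS assign the coefficient $\alpha=1$. Write $E(p)$ for the set of all edges of an extended path $p$, and say that $\mathcal G=(V,E)$ *contains* $p$ if $E(p)\subseteq E$.

**Lemma 1.** *For any graph $\mathcal G$ and query $q$, the following are equivalent: $\mathcal G$ has an unblocked walk for $q$; $\mathcal G$ contains a witness for $q$; $\mathcal G$ has an unblocked path for $q$.*

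For a family $\mathcal P$ of extended paths, let $W_q$ be the set of witnesses for $q$ in $\mathcal P$. Put $b_q(\mathcal G)=1$ if $q\in Q^I$ and $\mathcal G$ contains a member of $W_q$, or if $q\in Q^D$ and it contains none. Otherwise put $b_q(\mathcal G)=0$. Define

$$L_{\mathcal P}(\mathcal G)=\sum_q\omega_q\,b_q(\mathcal G).$$

Let $\mathcal P^c$ be the finite family of all extended paths over $E^c$, which EKS denote by $\mathcal P(E^c,|V|-1)$. Lemma 1 gives

$$L_{\mathcal P^c}=L.\tag{2}$$

### 3.2. Formulation and Exactness

Given $\tilde E\subseteq E^c$ and a family $\mathcal P$ of extended paths over $\tilde E$, the program CausalIP$(\mathcal P)$ minimizes $\sum_q\omega_qz_q$ over $\mathbf x\in\{0,1\}^{\tilde E}$, $\mathbf y\in\{0,1\}^{\mathcal P}$, and $z_q\in[0,1]$, subject to

$$1-\sum_{e\in E(p)}(1-x_e)\le y_p\le x_f,\qquad p\in\mathcal P,\ f\in E(p),\tag{3a}$$

$$z_q\ge y_p,\qquad q\in Q^I,\ p\in W_q,\tag{3b}$$

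$$z_q\ge 1-\sum_{p\in W_q}y_p,\qquad q\in Q^D.\tag{3c}$$

These are constraints (4)–(6) of EKS. The program returns the graph $\mathcal G(\mathbf x)=(V,\{e:x_e=1\})$ of an optimal solution.

**Proposition 1.** *CausalIP$(\mathcal P)$ always has an optimal solution. Any graph returned by CausalIP$(\mathcal P^c)$ minimizes $L$.*

## 4. Edge Generation

### 4.1. Updating the Candidate Edges

EdgeGen maintains a set $\tilde E$ of candidate edges and a bound $\zeta$ on path length. For distinct nodes $i,j,k$, let $E_{ijk}=\{i\to j,\ i\leftrightarrow j,\ j\leftarrow k,\ j\leftrightarrow k\}$, and let $\overline E_{ijk}$ consist of all six edges that join $j$ to $i$ or $k$. Each update starts from two possibly empty lists of triples, $R$ and $\overline R$, satisfying

$$E_{ijk}\not\subseteq\tilde E\ \text{ for }(i,j,k)\in R,\qquad \overline E_{ijk}\not\subseteq\tilde E\ \text{ for }(i,j,k)\in\overline R.\tag{4}$$

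EKS select the lists using the tests and the current solution, and they impose (4) explicitly in their equation (14) and Algorithm 3. We allow any lists with this property.

The subproblem NewEdgesIP, given by their constraints (16)–(18), finds a smallest set $F\subseteq E^c\setminus\tilde E$ such that:

i. for each $(i,j,k)\in R$, the set $F$ meets $E_{ijk}$, and $\tilde E\cup F$ contains a path $i,j,k$ on which $j$ is a collider;

ii. for each $(i,j,k)\in\overline R$, the set $F$ meets $\overline E_{ijk}$, and $\tilde E\cup F$ contains a path $i,j,k$ on which $j$ is a noncollider.

### 4.2. The Algorithm and Its Guarantee

Let $\mathcal P^-(\tilde E,\zeta)$ be the family of paths over $\tilde E$ with at most $\zeta$ edges and no appendages. The postprocessing routine of EKS scores a graph by checking every extended path it contains, so the *score* of $\mathcal G$ is $L_{\mathcal P^c}(\mathcal G)$. With its subroutines written in place, the algorithm reads as follows.² We allow any initial edge set.

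**Algorithm 1 (EdgeGen)**

*Input:* $Q^I$, $Q^D$, $\boldsymbol\omega$, a set $\tilde E_0\subseteq E^c$, and $\zeta\in\{1,\dots,|V|-1\}$.

*Initialize:* $\tilde E=\tilde E_0$.

1. Solve CausalIP$(\mathcal P^-(\tilde E,\zeta))$.
2. Record the resulting graph and its score. If the score is zero, go to Step 5.
3. Form lists satisfying (4), and solve NewEdgesIP to obtain $F$.
   - If $F\neq\emptyset$, add $F$ to $\tilde E$.
   - If $F=\emptyset$ and $\zeta<|V|-1$, increase $\zeta$ by one and reset $\tilde E$ to $\tilde E_0$.
   - In the remaining case, add a random edge of $E^c\setminus\tilde E$ to $\tilde E$, if there is one.
4. If $(\zeta,\tilde E)\ne(|V|-1,E^c)$, go to Step 1. Otherwise solve CausalIP$(\mathcal P^c)$, and record the resulting graph and its score.
5. Return a recorded graph $\mathcal G^*$ of least score.

The following is Theorem 1 of EKS, with termination included.³

**Theorem 1.** *For all test outcomes and all weights $\boldsymbol\omega>0$, every run of EdgeGen terminates, and its output $\mathcal G^*$ has the following properties.*

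i. *It minimizes $L$ over all graphs on $V$.*

ii. *Under Assumption 1, $\mathcal G^*\sim\mathcal G_T$.*

## 5. Conclusion

The correctness of EdgeGen comes down to identity (2) and the fact that each update makes progress. The proof uses no property of the graphs produced in Step 1, so that step could be replaced by any heuristic. The guarantee does require running the algorithm to completion, including an exact solution of the full program if it is reached. It does not apply to runs stopped by a time limit.

## Endnotes

¹ This is the definition in Section 3.1 of EKS. Their Definition EC.2 is looser, since it restricts only the last node of an appendage. Lemma 1 holds for that version too: our witnesses qualify under it, and the underlying path of a looser witness is still unblocked.

² We make two conventions explicit. An instruction to pick from an empty set is skipped, and the score recorded after the final solve is that of the graph just obtained.

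³ Part (i) is printed in EKS with $\mathcal G^c$, their symbol for the output of the full program, although their proof concerns $\mathcal G^*$. The statement about $\mathcal G^c$ is covered by Proposition 1.

---

# E-Companion

## EC.1. From Walks to Witnesses

**Lemma 1.** *For any graph $\mathcal G$ and query $q$, the following are equivalent: $\mathcal G$ has an unblocked walk for $q$; $\mathcal G$ contains a witness for $q$; $\mathcal G$ has an unblocked path for $q$.*

*Proof of Lemma 1.* The underlying path of a witness in $\mathcal G$ is unblocked, and a path is a walk. It remains to obtain a witness from an unblocked walk.

Write $q=(i,j,C)$, and let $A$ consist of $C$ and all nodes with a directed path to $C$ in $\mathcal G$. Since $i,j\notin C$, a walk from $i$ to $j$ is unblocked exactly when

(a) none of its directed edges has its tail in $C$, and

(b) all of its colliders lie in $A$.

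Among the unblocked walks with the fewest colliders, let $p=(v_0,\dots,v_\ell)$ be a shortest one. We check that $p$ is a path and then attach appendages.

*Step 1.* Suppose $v_r=v_s$ with $r<s$, and cut out the part of $p$ between these positions. This preserves (a), and the only possible new collider is at the join. If the join is a collider, take the largest $t\in\{r,\dots,s\}$ such that $p$ reads $v_r\to\cdots\to v_t$, allowing $t=r$. Both edges of $p$ at position $t$ have arrowheads there. Hence $v_t\in A$, so $v_r\in A$, and the collider at the join replaces the one at position $t$. In either case the shorter walk is unblocked and has no more colliders than $p$, a contradiction. Thus $p$ is a path.

*Step 2.* For each collider $c\notin C$ of $p$, take a shortest directed path from $c$ to $C$. Only its last node is in $C$, so it satisfies (a). If it contains $i$, replace the part of $p$ from $i$ to $c$ by the reversed segment $i\leftarrow\cdots\leftarrow c$. The resulting walk satisfies (a), and its colliders are those of $p$ after $c$. It is therefore unblocked with fewer colliders, a contradiction. By symmetry, the directed path also avoids $j$. These directed paths are thus appendages, and attaching them to $p$ gives a witness. □

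## EC.2. Optimality and Recovery

**Proposition 1.** *CausalIP$(\mathcal P)$ always has an optimal solution. Any graph returned by CausalIP$(\mathcal P^c)$ minimizes $L$.*

*Proof of Proposition 1.* Fix a binary vector $\mathbf x$. Constraint (3a) says exactly that $y_p=1$ if $\mathcal G(\mathbf x)$ contains $p$, and $y_p=0$ otherwise. The constraints on $\mathbf z$ then reduce to $b_q(\mathcal G(\mathbf x))\le z_q\le1$ for each $q$. So each of the finitely many $\mathbf x$ has a best feasible completion, of value $L_{\mathcal P}(\mathcal G(\mathbf x))$, and an optimum exists. For $\mathcal P=\mathcal P^c$, this value is $L(\mathcal G(\mathbf x))$ by (2), and $\mathcal G(\mathbf x)$ ranges over all graphs on $V$. □

**Theorem 1.** *For all test outcomes and all weights $\boldsymbol\omega>0$, every run of EdgeGen terminates. Its output $\mathcal G^*$ (i) minimizes $L$ and (ii) satisfies $\mathcal G^*\sim\mathcal G_T$ under Assumption 1.*

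*Proof of Theorem 1.* Every solve is well defined: CausalIP has an optimum by Proposition 1, and $F=E^c\setminus\tilde E$ is feasible for NewEdgesIP by (4). At each return to Step 1, either $\zeta$ has increased, or $\zeta$ is unchanged and $\tilde E$ has grown. The pair $(\zeta,|\tilde E|)$ thus increases lexicographically within a finite set, so the algorithm terminates.

(i) By (2), scores are losses. The last recorded graph either has loss zero or was returned by CausalIP$(\mathcal P^c)$. It minimizes $L$ in the first case because $L\ge0$, and in the second by Proposition 1. Step 5 returns a graph whose loss is no larger.

(ii) Under Assumption 1, $L(\mathcal G_T)=0$, so $L(\mathcal G^*)=0$ by (i). All weights are positive, so $\mathcal G^*$ violates no query. Its d-separated queries are therefore exactly those in $Q^I$, which are those of $\mathcal G_T$. □
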